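# A Power-Law Price of Unknown Energy Arrivals for a Finite-Battery Transmitter with an Uninformed Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the delivery of a message over a Gaussian channel by an energy harvesting transmitter whose energy arrivals are arbitrary and unknown to the receiver. The battery has finite size $B$, in noise units. The terminals share a clock and a random seed, and there is no feedback. We show that the usual power-control model gives the wrong scaling law in this setting, and we bound the true law by explicit exponents $0<\theta_-(B)\le\theta_{\mathrm C}(B)\le 1/2$. If only an average harvest $\mu\to0$ is guaranteed, the minimax time per bit for long messages is not of order $1/\mu$. It lies between $\mu^{-1/(1-\theta_-)+o(1)}$ and $\mu^{-1/(1-\theta_{\mathrm C})-o(1)}$. For $\alpha<\theta_-$, every code fails to deliver even one bit on some harvest whose total over the first $n$ slots exceeds $n^\alpha$ infinitely often. For $\alpha>\theta_{\mathrm C}$, one event-trigger based code succeeds on all such harvests. Both exponents tend to $1/2$ as $B\to0$ and are of order $1/B$ as $B\to\infty$. If the transmitter has a perfect forecast, the critical exponent is $(1+o(1))(\ln2)/B$, the reciprocal of the number of bits that one battery load carries at the Shannon limit.

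## I. Introduction

### A. Motivation and Related Work

An energy harvesting transmitter can send only when its environment has supplied energy, and a trustworthy model of that supply is often unavailable. The limits of such transmitters have been studied in two frameworks.

The first framework is power control, in which power $p$ is credited with $\log_2(1+p)$ bits per unit time. The offline transmission-time problem was solved in [2], and competitive online algorithms for arbitrary arrivals were developed in [3]–[5]. Cong and Zhou [1] asked what can be guaranteed when nothing is known about the harvest. They proposed two criteria: the worst-case transmission time, and the set of harvests on which the transmission ever finishes. Their event-triggered policy, which uses an unlimited battery, delivers $Q$ bits whenever the energy registered by its events exceeds $Q\ln2$.

The second framework is channel coding with stochastic arrivals. For independent and identically distributed (i.i.d.) arrivals, an unlimited battery attains the average-power capacity [6]. A finite battery attains a corresponding expression within a constant additive gap, even if the receiver does not see the arrivals [7], [8]. Capacity formulas for discrete channels with more general arrival processes appear in [9].

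Neither framework covers a scarce and unmodeled harvest. The power-control model takes for granted that the receiver knows when to listen. However, the transmission instants are driven by a harvest that the receiver does not observe, so it must find them in the noise. The additive bounds of the coding framework cannot measure this cost when the rate itself is small. We therefore ask: *how much energy and time does reliable delivery require when the harvest is arbitrary and the receiver sees only the channel output?*

The closest work is that of Chandar, Tchamkerten and Tse [10]. They showed that a single burst with $A$ possible starting times costs as much as $\log_2A$ extra bits, and that waiting for a coarser time grid reduces this cost. We use both ideas. Here, however, each burst is limited by the battery, waiting causes overflow, and the harvest may be irregular on every time scale.

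Our problem is also related to the detection of signals on hidden random sets [11]–[13], where the exponent $1/2$ is already known to be critical for weak signals on renewal sets [11], [12]. In those problems the signal sits on the random set itself. A transmitter can instead store energy, move it to a predictable instant, and choose any waveform. The main difficulty of our converse is to cover all such strategies.

### B. Our Contributions

We study the two criteria of [1] for actual codes with a finite battery.

1. **Converse.** We construct a random Cantor-type harvest that supplies a positive power of $n$ battery loads in $n$ slots. Under this harvest, the output of every admissible transmitter stays within bounded Rényi divergence of pure noise, even if the transmitter knows the harvest in advance. It follows that, for every finite battery, the worst-case harvested energy per delivered bit diverges polynomially as the average harvest tends to zero.
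2. **Universal code.** We design a causal event-trigger based code that needs no prior information on the harvest. It finishes on every harvest whose growth exponent exceeds $\theta_{\mathrm C}$, and the same exponent bounds its transmission time.
3. **Critical exponent.** The critical growth exponent tends to $1/2$ as $B\to0$. As $B\to\infty$, it is $(\ln2+o(1))/B$ with a forecast, and it lies between $(\ln 2-o(1))/B$ and $(1+o(1))/B$ without one.

We do not determine the exponents exactly at a fixed $B$. For causal transmitters and large $B$, our bounds differ by a factor $1/\ln2$.

Three general tools come from elsewhere: fractional moments, as used for disordered systems in [14]; description-length penalties, as in [15]; and a tree recursion of the type studied in [16].

### C. Paper Organization and Notation

Section II gives the model and the code, and Section III states the problems. Section IV analyzes which harvests can be hidden from the receiver. Section V contains the main theorems, Section VI evaluates the bounds, and Section VII concludes. Proofs are in the appendices.

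For complex vectors, $\langle x,y\rangle=\operatorname{Re}\sum_t\bar x_ty_t$, and $x_I$ is the restriction of $x$ to $I$. We write $[x]^+=\max\{x,0\}$. The positive constants $c$ and $C$ may change from line to line. They depend only on $B$, $p_{\max}$ and the exponents in the statement at hand.

## II. System Model and Event-Trigger Approach

### A. System Model

In slot $t=1,2,\dots$, the receiver observes $Y_t=X_t+Z_t$, where the $Z_t$ are i.i.d. $\mathcal{CN}(0,1)$. The battery has size $B\in(0,\infty)$ and the peak power is $p_{\max}\in(0,\infty]$. A *harvest* is any sequence $H=(H_t)$ in $[0,B]$; a larger arrival could not be stored. Starting from $E_0=X_0=0$, the input must satisfy

$$
E_t=\min\{E_{t-1}-|X_{t-1}|^2+H_t,\;B\},\qquad |X_t|^2\le\min\{E_t,p_{\max}\}. \tag{1}
$$

The cumulative harvest is $W_n=\sum_{t\le n}H_t$.

The message $M$ is uniform on $\{1,\dots,2^Q\}$, where $Q$ is a positive integer. The terminals share a random seed. The message, seed and noise are independent, and the harvest is chosen without seeing them. A *code* consists of the following measurable rules.

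- The encoder chooses $X_t$ from $M$, the seed and the harvest, subject to (1). A *causal* encoder (class $\mathrm C$) sees $H_1,\dots,H_t$. A *forecast* encoder (class $\mathrm F$) sees all of $H$.
- The decoder sees only the seed and the outputs. At a stopping time $\tau\le\infty$ it declares an estimate $\hat M$.

Fix $\varepsilon\in(0,1/2)$. The *transmission time* of a code on $H$ is

$$
\mathcal T(H)=\min\{n:\ \mathbb P(\tau\le n,\ \hat M=M)\ge1-\varepsilon\},\qquad\min\emptyset=\infty .
$$

**Remark 1.** In the power-control model, spending $\min\{H_t,p_{\max}\}$ in slot $t$ earns at least $W_n\log_2(1+\min\{B,p_{\max}\})/B$ bits by slot $n$. That model therefore predicts time $O(Q/\mu)$ at average harvest $\mu$, and completion on every harvest with $W_n\to\infty$. Battery overflow alone does not cause the effects found below.

### B. Event-Trigger Based Code

As in [1], the transmitter consists of an Event Detector (ED) and a Transmission Planner (TP). Put

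$$
L=\lceil\max\{4B^2,4B,B/p_{\max}\}\rceil,\qquad a=\sqrt{B/L},\qquad\kappa=2a^2 .
$$

Then $a^2\le p_{\max}$, $2\kappa\le1$ and $2\kappa B\le1$. For $B\ge10$ we also use

$$
\beta=\ln\frac{2B}{B-1},\qquad b=\frac{B-1-2\ln(6B)}{\beta}>0. \tag{2}
$$

Slots are grouped into *frames* of length $L$. Let $e_f$ be the harvest in frame $f$, truncated at $B$. The seed supplies independent uniform signs $c_{\nu,t}$ for all messages $\nu$ and slots $t$. A *pulse* in a frame is the input $X_t=ac_{M,t}$ throughout that frame, and it costs energy $B$. All other frames are silent.

Frames are grouped into consecutive *blocks*. Block $i$ closes with the first frame at which the sum of its $e_f$ reaches $N_iB$, where

$$
N_i=\lceil4\exp(i^{1/4})\rceil .
$$

Number the frames of a block $0,1,\dots$. A *cell of level $j\ge0$* is a set of frames $[l2^j,(l+1)2^j)$ with $l\ge0$ an integer. If a cell extends beyond its block, we count $e_f=0$ there.

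**Definition 1 (Triggering Condition).** A cell is *charged* if the sum of $e_f$ over its frames, omitting the first frame, is at least $B$. It is *branching* if both of its halves are charged.

A cell that contains a charged cell is charged. No cell of level $0$ is charged. We use two planners.

- **Causal TP.** For each block, independently draw a level $j\ge1$ with probability $\pi_j=1/(j(j+1))$. The ED triggers an event at the end of each charged cell of level $j$. The TP then sends a pulse in the next frame, provided that this frame belongs to the same block.
- **Forecast TP.** In each block that eventually closes, send a pulse at the *midpoint* of every branching cell, meaning the first frame of its right half.

The code for class $\mathrm F$ uses the forecast TP if $B\ge10$ and $b>2$. In all other cases the causal TP is used.

**Lemma 1 (Feasibility).** Both planners satisfy (1) on every harvest.

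*Proof:* See Appendix A.

The decoder searches over *templates*, which are finitely supported weights $u=(u_f)$ on frames. A template is described by a nonempty finite list of *pieces* with disjoint supports. There are three types of piece, all with positive integer parameters.

- A *comb* $(f_0,j,q,r)$ puts weight $r/(2q)$ on the frames $f_0+2^j,\dots,f_0+q2^j$.
- An *end-marked tree* $(f_0,h)$ is a rooted subtree of the dyadic subdivision of $[f_0,f_0+2^h)$ with some nodes marked. It puts weight $1$ on the frame after each marked node.
- A *mid-marked tree* is the same, except that the weight is on the midpoints of the marked nodes, which must have level at least $1$.

Trees are used only when $B\ge10$. Each piece has a *header* of length $\ln6+\sum_x\ln(x(x+1))$, summed over its integer parameters $x$. A tree has an additional length $\beta$ for each unmarked node with exactly one child, and $\ln(6B)$ for each other node. Let $\ell(u)$ be the total length. Different descriptions count as different templates.

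Define

$$
\Psi_\nu(u)=\sum_f\sum_{t\in f}2au_fc_{\nu,t}\operatorname{Re}Y_t-(1+\kappa)B\|u\|^2 .
$$

The decoder stops at the first frame boundary at which some message $\nu$ and some template supported in the past satisfy

$$
\Psi_\nu(u)-\ell(u)\ge Q\ln2+\ln(4/\varepsilon), \tag{3}
$$

and it declares such a $\nu$. We make no claim about the computational cost of this search.

## III. Problem Description

The zero harvest makes every transmission time infinite. To obtain an informative minimax problem, we guarantee the total harvest and leave its timing arbitrary. Let $s\in\{\mathrm C,\mathrm F\}$ denote the class of encoders.

**Subproblem 1 (Robust Transmission Time).** Find the least integer $n=\mathcal T_s^*(Q,\mu)$ for which some $Q$-bit code of class $s$ has $\mathcal T(H)\le n$ for every $H$ with $W_n\ge\mu n$.

The second criterion of [1] concerns the set of harvests on which a code finishes. We grade harvests by their growth.

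**Definition 2 (Growth Exponent).** $g(H)=\limsup_{n\to\infty}\ln(1+W_n)/\ln n$.

**Subproblem 2 (Critical Energy Growth).** Find the infimum $\alpha_s^*$ of all $\alpha\ge0$ such that, for every $Q$, some $Q$-bit code of class $s$ has $\mathcal T(H)<\infty$ for every $H$ with $g(H)>\alpha$.

By Remark 1, the power-control model predicts $\mathcal T_s^*=O(Q/\mu)$ and $\alpha_s^*=0$.

## IV. Detectability Analysis

We first construct harvests that no transmitter can make visible. For an integer $m\ge2$ and $\delta\in(0,1)$, set $d=1+32(m-1)B^2$ and

$$
K=\left\lceil d\exp\left(\frac{(m-1)B}{1-\delta}+\frac{1+\ln m}{\delta}+3\right)\right\rceil,\qquad D=\frac{(m+1)B}{1-\delta}+\frac1\delta+3. \tag{4}
$$

A *window of level $k$* is an interval of $(mK)^k$ slots. For $k\ge1$, it is split into $m$ consecutive *sections*, each consisting of $K$ windows of level $k-1$.

**Definition 3 (Cantor Harvest).** Select $J\ge1$ fixed disjoint windows of level $k$, called the roots. In each section of each selected window, select one of the $K$ subwindows uniformly and independently. Continue down to level $0$. Each of the $Jm^k$ selected slots receives a *packet* $H_t=B$, and all other slots receive nothing.

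The packets cut time into $Jm^k+1$ *gaps*, with each packet slot beginning a new gap. By (1), an admissible input has energy at most $B$ in each gap.

**Proposition 1 (Hidden Harvest).** Let $X$ be a random vector on a finite interval containing the roots. It may depend in any way on the Cantor harvest, but it has energy at most $B$ in each gap. Let the noise $Z$ be independent of both. Then, for every measurable set $A$,

$$
\mathbb P(X+Z\in A)\le\left(e^{JD}\,\mathbb P(Z\in A)\right)^{\delta/(1+\delta)}. \tag{5}
$$

*Proof:* See Appendix B.

The bound does not depend on $k$. A root of length $n=(mK)^k$ receives energy $Bn^{\theta_{m,\delta}}$ and yet supports only a bounded amount of information, where

$$
\theta_{m,\delta}=\frac{\ln m}{\ln(mK)},\qquad\theta_-=\sup_{m,\delta}\theta_{m,\delta}. \tag{6}
$$

We next show that our code makes every sufficiently dense harvest visible. Let $x_f=1$ if frame $f$ carries a pulse, and let $x_f=0$ otherwise.

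**Definition 4 (Gain).** The *gain* of a template is

$$
B\Big(2\sum_fu_fx_f-(1+2\kappa)\|u\|^2\Big)-\ell(u).
$$

The *gross gain* of a piece is its gain before the header is subtracted.

Gains add over pieces. Weight $1$ on a pulse contributes $B(1-2\kappa)\ge B-1$ before lengths are subtracted.

**Lemma 2 (Decoding Criterion).** Fix the harvest and condition on the drawn levels. Suppose that a template supported on frames completed by slot $n$ has gain at least $Q\ln2+(1+1/\kappa)\ln(4/\varepsilon)$. Then $\mathbb P(\tau\le n,\hat M=M)\ge1-\varepsilon/2$.

*Proof:* See Appendix C.

For $B<10$, let $\theta_{\mathrm C}=\theta_{\mathrm F}=1/2$. For $B\ge10$, let

$$
\theta_{\mathrm C}=\min\{1/2,\ \log_2(1+1/b)\},\qquad\theta_{\mathrm F}=\min\{1/2,\ 1/b\}. \tag{7}
$$

**Proposition 2 (Gain of a Block).** Consider a closed block with parameter $N=N_i$ and $S$ frames, and let $h=\lceil\log_2S\rceil$.

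(i) For the causal TP, there are numbers $G_1,\dots,G_h\in[0,B(N+1)]$, determined by the harvest, with the following properties. If level $j$ is drawn and $G_j>0$, then some piece supported in the block has gross gain $G_j$. Moreover, for every $\theta\in(\theta_{\mathrm C},1)$,

$$
\max_{j\le h}\pi_j(G_j+B)\ge cN(N/S)^{\theta/(1-\theta)}. \tag{8}
$$

(ii) For the forecast TP, with $B\ge10$ and $b>2$, there is a single such number $G$. For every $\theta\in(\theta_{\mathrm F},1)$, inequality (8) holds with $G+B$ on the left.

If the block closes by slot $n$, the headers of these pieces have length $O(\ln n)$.

*Proof:* See Appendix D.

## V. Solution to the Subproblems and Discussion on Battery Size

### A. Scaling Laws

**Theorem 1 (Robust Transmission Time).** Fix $B$, $p_{\max}$ and $s\in\{\mathrm C,\mathrm F\}$. Let $0<\theta'<\theta_-$ and $\theta_s<\theta<1$. There are $c,C>0$ such that, for all $0<\mu\le B/2$,

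$$
c\,\mu^{-\frac1{1-\theta'}}\le\liminf_{Q\to\infty}\frac{\mathcal T_s^*(Q,\mu)}{Q}\le\limsup_{Q\to\infty}\frac{\mathcal T_s^*(Q,\mu)}{Q}\le C\,\mu^{-\frac1{1-\theta}}. \tag{9}
$$

The upper bound is attained by the code of Section II-B, which does not depend on $\mu$ or $\theta$.

*Proof:* See Appendix E.

**Theorem 2 (Critical Energy Growth).** Fix $B$, $p_{\max}$ and $Q\ge1$.

(i) Let $\alpha<\theta_-$ and $\zeta>0$. For every code, even with a forecast encoder, there is a harvest with $g(H)>\alpha$ on which

$$
\mathbb P(\tau<\infty,\ \hat M=M)\le2^{-Q}+\zeta .
$$

(ii) The class-$s$ code of Section II-B has $\mathcal T(H)<\infty$ for every $H$ with $g(H)>\theta_s$.

Consequently, $\theta_-\le\alpha_s^*\le\theta_s$.

*Proof:* See Appendix F.

**Remark 2.** In part (i), the harvested energy is infinite and there is no deadline. The receiver nevertheless does essentially no better than guessing.

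The penalty in Theorem 1 persists when the statistics of the harvest are known.

**Corollary 1 (Known Stationary Arrivals).** Fix $m$ and $\delta$. For every $k\ge0$, there is a stationary ergodic arrival process on $\{0,B\}$ with mean $\mu=BK^{-k}$ whose capacity is at most

$$
\frac D{\ln2}\left(\frac\mu B\right)^{1/(1-\theta_{m,\delta})}
$$

bits per slot. This holds even if both terminals know the law and the transmitter has a forecast. If the receiver also sees the arrivals, the capacity is at least $c\mu$.

*Proof:* See Appendix E.

**Remark 3.** There is no such penalty for i.i.d. arrivals in $[0,B]$ with mean $\mu$. By Chebyshev's inequality, an interval of $\lceil4B/\mu\rceil$ slots harvests at least $B$ with probability at least $5/9$. Sending one binary symbol at the end of each interval that does so gives a rate of order $\mu$.

### B. Discussions on the Battery Size

**Proposition 3 (Small and Large Batteries).** For every $B$, we have $0<\theta_-\le\theta_{\mathrm F}\le\theta_{\mathrm C}\le1/2$. As $B\to0$, all three exponents tend to $1/2$. As $B\to\infty$,

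$$
B\theta_-\to\ln2,\qquad B\theta_{\mathrm F}\to\ln2,\qquad B\theta_{\mathrm C}\to1 .
$$

In particular, $\alpha_{\mathrm C}^*,\alpha_{\mathrm F}^*\to1/2$ as $B\to0$, and as $B\to\infty$,

$$
\alpha_{\mathrm F}^*=\frac{\ln2+o(1)}B,\qquad\frac{\ln2-o(1)}B\le\alpha_{\mathrm C}^*\le\frac{1+o(1)}B. \tag{10}
$$

*Proof:* See Appendix G.

The constant in (10) has a simple meaning. One battery load pays for about $B/\ln2$ bits. When a cluster of arrivals splits into two, the transmitter gains one extra load, and the receiver has one extra location to learn. The critical harvest is the one in which that location takes $B/\ln2$ bits to describe.

**Remark 4 (Battery Sizing).** Take $m=2$, $\delta=1/2$ and $B\ge1$ in (4), so that $D\le11B$ and $\ln K\le12B$. By (17) in Appendix E, the worst-case harvested energy per bit satisfies

$$
\liminf_{Q\to\infty}\frac{\mu\,\mathcal T_s^*(Q,\mu)}Q\ge\frac{\ln2}{88}\left(\frac B{2\mu}\right)^{\ln2/(12B)} .
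$$

Among batteries with $B\ge1$, keeping this quantity bounded as $\mu\to0$ requires $B=\Omega(\ln(1/\mu))$.

**Remark 5 (Unlimited Battery).** On uniformly bounded harvests, an unlimited battery can imitate any large $B$, so the critical exponent is then zero. The finite-time set of [1] is still not attainable with an uninformed receiver. Appendix F shows that every code fails on some harvest of infinite total energy.

## VI. Numerical Results

Table I evaluates (6) and (7). Lower bounds are rounded down and upper bounds are rounded up. The pairs $(m,\delta)$ are not optimized.

**Table I. Bounds on the critical exponents**

| $B$ | $(m,\delta)$ | $\theta_{m,\delta}$ | $\theta_{\mathrm F}$ | $\theta_{\mathrm C}$ |
|---|---|---|---|---|
| $10^{-3}$ | $(100,\,0.85)$ | $0.30$ | $0.5$ | $0.5$ |
| $1$ | $(4,\,0.5)$ | $0.07$ | $0.5$ | $0.5$ |
| $10^2$ | $(2,\,0.1)$ | $0.0047$ | $0.0082$ | $0.0118$ |
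| $10^4$ | $(2,\,0.013)$ | $6.73\times10^{-5}$ | $6.95\times10^{-5}$ | $1.01\times10^{-4}$ |

Here $B$ is the energy of a full battery as seen at the receiver, after path loss. The penalty is therefore strongest for small storage elements on weak links. It is mild when one battery load carries many bits.

## VII. Conclusion

We have studied the robust criteria of [1] for a finite battery and a receiver that must find the signal in noise. There are two conclusions.

- The worst-case time per bit grows polynomially faster than the reciprocal of the average harvest, and guaranteed completion has a strictly positive critical growth exponent.
- An event-trigger based code attains the optimal exponent as $B\to0$ and its optimal order as $B\to\infty$. With a forecast, it also attains the optimal leading constant.

The exact causal constant in (10), and the effect of feedback on the exponents, remain open.

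## Appendix A: Proof of Lemma 1

Suppose that a charged cell has no pulse outside its first frame. By (1), the battery is full at the end of that cell, and it stays full until the next pulse. Since $La^2=B$ and $a^2\le p_{\max}$, that pulse is feasible. This covers the causal TP.

For the forecast TP, take a branching cell $v$, and let $z$ be the rightmost minimal charged cell in its left half. Any pulse in this half, other than in its first frame, is at the midpoint of a branching cell contained in the half. A minimal charged cell of the half therefore starts at or after that pulse. Hence no pulse lies strictly between the first frame of $z$ and the midpoint of $v$, and the battery is full at that midpoint. ∎

## Appendix B: Proof of Proposition 1

The density of $x+Z$ relative to $Z$ is $y\mapsto\exp(2\langle x,y\rangle-\|x\|^2)$. For fixed vectors $U,V$, a function $F\ge0$ and any $\delta\in(0,1)$, Hölder's inequality gives

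$$
\mathbb EF(U+V+Z)^\delta=\mathbb E\big[F(V+Z)^\delta e^{2\langle U,Z\rangle-\|U\|^2}\big]\le e^{\frac\delta{1-\delta}\|U\|^2}\big(\mathbb EF(V+Z)\big)^\delta. \tag{11}
$$

Let $\omega$ denote the random selections in Definition 3, and let $(\omega',X')$ be an independent copy of $(\omega,X)$. Write $\mathbb E'$ for expectation over this copy. The density of $X+Z$ relative to $Z$ is

$$
\Lambda(y)=\mathbb E'e^{2\langle X',y\rangle-\|X'\|^2}.
$$

We prove that

$$
\mathbb E\Lambda(Z)^{1+\delta}=\mathbb E\Lambda(X+Z)^\delta\le e^{\delta JD}. \tag{12}
$$

Hölder's inequality applied to $\mathbb E[\Lambda(Z)\mathbf 1_A(Z)]$ then gives (5).

*Step 1: Assigning gaps to nodes.* Index the selected windows $I_v$ by the nodes $v$ of a fixed forest of $J$ complete $m$-ary trees of depth $k$. A gap between two consecutive packets of the same root is assigned to their lowest common ancestor. Let $\mathcal G_v$ be the union of the gaps assigned to $v$.

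An internal node receives $m-1$ gaps and a leaf receives none. Hence $\mathcal G_v\subseteq I_v$ and $\|X_{\mathcal G_v}\|^2\le(m-1)B$. Exactly $J+1$ gaps remain unassigned.

*Step 2: Splitting the density.* Put $\lambda=2\sqrt{(m-1)B}$ and $\eta=1/(4\lambda^2)$, so that $d=1+2B/\eta$. Call a window $I$ *heavy* if $\|X'_I\|^2>\eta$, and *light* otherwise.

Let $\hat\sigma=\hat\sigma(\omega,X')$ consist of the roots and all nodes $v$ for which $I_v$ is heavy. This set is closed under taking parents. For each fixed set $\sigma$ that contains the roots and is closed under taking parents, define

$$
\Lambda_\sigma(y;\omega)=\mathbb E'\big[\mathbf 1\{\hat\sigma=\sigma\}\,e^{2\langle X',y\rangle-\|X'\|^2}\big].
$$

For every $\omega$ we have $\Lambda=\sum_\sigma\Lambda_\sigma$, and hence $\Lambda^\delta\le\sum_\sigma\Lambda_\sigma^\delta$.

Fix $\sigma$. Let $V$ be the part of $X$ on $\bigcup_{v\notin\sigma}\mathcal G_v$, and let $U=X-V$. By Step 1 and the Cauchy–Schwarz inequality,

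$$
\|U\|^2\le2JB+(m-1)B|\sigma|,\qquad2\langle X',V\rangle\le\lambda\sum_{v\notin\sigma}\|X'_{I_v}\| .
$$

Also, $\mathbb E_Z\Lambda_\sigma(V+Z;\omega)=\mathbb E'[\mathbf 1\{\hat\sigma=\sigma\}e^{2\langle X',V\rangle}]$. Apply (11) conditionally on $(\omega,X)$, and then apply Jensen's inequality. This yields

$$
\mathbb E\Lambda(X+Z)^\delta\le\sum_\sigma e^{\frac\delta{1-\delta}(2JB+(m-1)B|\sigma|)}\,\Xi_\sigma^\delta, \tag{13}
$$

where

$$
\Xi_\sigma=\mathbb E\Big[\mathbf 1\{\hat\sigma=\sigma\}\exp\Big(\lambda\sum_{v\notin\sigma}\|X'_{I_v}\|\Big)\Big].
$$

The true input $X$ no longer appears. To bound $\Xi_\sigma$, we fix $\omega'$ and $X'=y$ and average over $\omega$.

*Step 3: Light windows.* For a light window $I$, let $\Phi(I)$ be the expectation of $\exp(\lambda\sum_w\|y_{I_w}\|)$ given that $I$ is selected. The sum runs over the node of $I$ and all its descendants. We claim that

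$$
\Phi(I)\le e^{2\lambda\|y_I\|}\le1+4\lambda\|y_I\|. \tag{14}
$$

The second inequality holds because $2\lambda\|y_I\|\le1$. The first is immediate at level $0$.

For the induction, note from (4) that $K\ge e^4m\,e^{(m-1)B}$. Since $e^x\ge e^2x^2/4$ for $x\ge0$, this implies

$$
K\ge16m\max\{1,(mB)^2\}.
$$

The $mK$ subwindows $I'$ of $I$ are light, and the selections in different sections are independent. Therefore

$$
\Phi(I)\le\exp\Big(\lambda\|y_I\|+\frac{4\lambda}K\sum_{I'}\|y_{I'}\|\Big)\le\exp\Big(\lambda\|y_I\|\big(1+4\sqrt{m/K}\big)\Big),
$$

which proves (14).

*Step 4: One section.* In any section, at most one subwindow contains packets of $\omega'$. The rest of the section consists of at most two packet-free intervals, so $y$ has energy at most $2B$ there. This has two consequences.

First, the section contains at most $d$ heavy subwindows. Second, the norms of $y$ on its light subwindows sum to at most $\sqrt\eta+\sqrt{2BK}$. By (14) and the lower bound on $K$,

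$$
\frac1K\sum_{I'\text{ light}}\Phi(I')\le1+\frac2K+8B\sqrt{\frac{2m}K}\le1+\frac{1/8+2\sqrt2}m\le e^{3/m}.
$$

The event $\hat\sigma=\sigma$ requires each nonroot node of $\sigma$ to be heavy, and each child of $\sigma$ outside $\sigma$ to be light. Integrate the selections from the leaves upward. Each node of the first kind contributes a factor at most $d/K$. Each node of the second kind, together with its descendants, contributes at most $e^{3/m}$. Both bounds are uniform in the parent's window, and there are at most $m|\sigma|$ nodes of the second kind. Thus

$$
\Xi_\sigma\le(d/K)^{|\sigma|-J}e^{3|\sigma|}.
$$

*Step 5: Summation.* Let

$$
\rho_0=\exp\Big(\frac{\delta(m-1)B}{1-\delta}+3\delta\Big),\qquad\rho=\rho_0(d/K)^\delta .
$$

By (4), $\rho\le1/(em)$. Let $z_k$ be the sum of $\rho^{|\sigma|-1}$ over the rooted subtrees of one complete $m$-ary tree of depth $k$. Then $z_0=1$ and $z_k=(1+\rho z_{k-1})^m$, so $z_k\le e$ by induction. The right side of (13) is therefore at most

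$$
e^{2\delta JB/(1-\delta)}(e\rho_0)^J=e^{\delta JD}.
$$

This proves (12). ∎

## Appendix C: Proof of Lemma 2

We first check that $\sum_ue^{-\ell(u)}\le1$. A tree node has eight possible types, according to its mark and its set of children. Their weights sum to $2e^{-\beta}+6/(6B)=1$. Distinct finite marked trees are disjoint outcomes of the corresponding branching process, so their weights sum to at most $1$.

Since $\sum_{x\ge1}1/(x(x+1))=1$, the three types of piece have total weight at most $1/2$. Nonempty lists of pieces therefore have total weight at most $1$.

Condition on $M$, and let $\nu\ne M$. The signs $c_{\nu,t}$ are independent of the output, and $X_t\in\{0,\pm a\}$. Given the input, each slot $t$ of frame $f$ satisfies

$$
\mathbb Ee^{2au_fc_{\nu,t}\operatorname{Re}Y_t}=\cosh(2au_fX_t)\,e^{a^2u_f^2}\le e^{(1+\kappa)a^2u_f^2}.
$$

Thus $\mathbb Ee^{\Psi_\nu(u)}\le1$. By Markov's inequality and a union bound, the probability that any wrong message ever satisfies (3) is at most $\varepsilon/4$.

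For the template in the hypothesis,

$$
\Psi_M(u)=2B\sum_fu_fx_f-(1+\kappa)B\|u\|^2+\xi,\qquad\xi\sim\mathcal N(0,2B\|u\|^2).
$$

Since $\mathbb Ee^{-\kappa\xi}=e^{\kappa^2B\|u\|^2}$, we have $\mathbb P(\xi<-\kappa B\|u\|^2-y)\le e^{-\kappa y}$. Take $y=\kappa^{-1}\ln(4/\varepsilon)$. The true message then satisfies (3) by slot $n$, except with probability at most $\varepsilon/4$. ∎

## Appendix D: Proof of Proposition 2

Consider only the cells inside $[0,2^h)$. Let $r_j$ be the number of charged cells of level $j$, and let $R_j=\sum_{i\ge j}r_i$.

The maximal uncharged cells partition $[0,2^h)$. There are $R_1+1$ of them, and the sum of $e_f$ over each is less than $2B$. Since $N\ge4$,

$$
R_1\ge N/2-1\ge N/4,\qquad R_{k+1}\le2^{h-k}\le2S\,2^{-k},\qquad N\le S. \tag{15}
$$

We will twice use the following implication. Suppose that $0<\theta<1$, $C\ge1$, and

$$
N\le C\,2^{\theta k}\big(S2^{-k}+\Gamma\big)\quad\text{for all integers }k\ge0. \tag{16}
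$$

Take the least $k$ with $CS2^{-(1-\theta)k}\le N/2$. Then $2^k\le2(2CS/N)^{1/(1-\theta)}$, and (16) gives $\Gamma\ge cN(N/S)^{\theta/(1-\theta)}$.

**i) Causal TP.** At level $j$ the planner sends $r_j'$ pulses, where $r_j-1\le r_j'\le r_j\le N+1$. If $r_j'=0$, set $G_j=0$. Otherwise, consider the following pieces.

- The comb on all $q=\lceil S/2^j\rceil-1$ possible pulse frames, with $r=r_j'$. Since $1+2\kappa\le2$, its gross gain is at least $B(r_j')^2/(2q)\ge B(r_j')^22^j/(2S)$.
- If $B\ge10$, the end-marked tree whose marked leaves are the $r_j'$ cells followed by pulses. It has $r_j'-1$ nodes with two children and at most $R_{j+1}$ nodes with one child. By (2), its gross gain is at least $\beta(br_j'-R_{j+1})$.

Let $G_j$ be the larger gross gain. Then $0\le G_j\le Br_j'$. Put $\Gamma=\max_{j\le h}\pi_j(G_j+B)$, so that $\Gamma\ge B/2$.

The combs give $r_j\le1+\sqrt{2S\Gamma/(B\pi_j2^j)}$. Summing over $j$ and using (15), we obtain

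$$
N/4\le h+C\sqrt{S\Gamma}.
$$

Since $h\le C\sqrt S$ and $\Gamma\ge B/2$, it follows that $\Gamma\ge cN^2/S$. This proves (8) for $\theta\ge1/2$.

Now let $B\ge10$ and $\theta>\log_2(1+1/b)$. Since $\beta b\le B$, the trees give $G_j+B\ge\beta(br_j-R_{j+1})$. This also holds when $r_j'=0$. Hence, for every $j\ge1$,

$$
R_j\le(1+1/b)R_{j+1}+\frac{j(j+1)}{\beta b}\,\Gamma .
$$

Iterating from $j=1$ to $k$ gives $R_1\le C2^{\theta k}(R_{k+1}+\Gamma)$. Together with (15), this is (16), and (8) follows.

**ii) Forecast TP.** For a charged cell $v$, consider the mid-marked trees rooted at $v$ that consist of charged cells and have marks only on branching cells. Let $\beta V(v)$ be the maximum of zero and their gross gains.

If $v$ has exactly one charged half $v_1$, then $V(v)\ge[V(v_1)-1]^+$. If it has two, marking $v$ gives $V(v)\ge b+V(v_1)+V(v_2)$.

Define

$$
\psi(x)=\begin{cases}2^{x/b},&0\le x\le b,\\1+x/b,&x\ge b.\end{cases}
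$$

This function is increasing and satisfies $\psi(x)\le1+x/b$. Its logarithm has slope at most $(\ln2)/b$.

Let $n(v)$ be the number of minimal charged cells in $v$. We claim that, for a charged cell $v$ of level $k$,

$$
n(v)\le2^{k/b}\psi(V(v)).
$$

The claim is clear if $v$ is minimal. With one charged half, it follows by induction from $\psi(x)\le2^{1/b}\psi([x-1]^+)$. With two, it follows from

$$
\psi(x_1)+\psi(x_2)\le2+(x_1+x_2)/b=\psi(b+x_1+x_2).
$$

Let $G=\beta V([0,2^h))$. There are fewer branching cells than minimal charged cells, so $G\le B(N+1)$.

Fix $1\le k\le h$, and let $v$ range over the charged cells of level $k$. Joining their optimal trees through the cells above level $k$ gives

$$
G\ge\beta\sum_vV(v)-2^{h-k}\ln(6B).
$$

Every charged cell contains a minimal one. Hence the number of charged cells of level at most $k$ is at most

$$
k\sum_vn(v)\le k2^{k/b}\Big(2^{h-k}+\frac1b\sum_vV(v)\Big)\le Ck2^{k/b}\big(2^{h-k}+G\big).
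$$

For $\theta>1/b$, this and (15) prove (16) with $\Gamma=G+B$ for $1\le k\le h$. The case $k=0$ follows from $N\le S$. The case $k>h$ follows from $k=h$, because $S2^{-h}\le1\le\Gamma/B$. This proves part (ii).

Finally, if the block closes by slot $n$, all integer parameters of the pieces above are at most $n$. This bounds the headers. ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

**i) Lower bound.** Choose $m,\delta$ with $\theta_{m,\delta}\ge\theta'$. Let $k\ge0$ be the largest integer with $K^k\le B/(2\mu)$, and put

$$
\Pi=\lfloor Bm^k/(2\mu)\rfloor\ge(mK)^k .
$$

Suppose that a code has $\mathcal T(H)\le n$ whenever $W_n\ge\mu n$. Given the seed, let $A_\nu$ be the set of outputs on which the decoder declares $\nu$ by slot $n$. These sets are disjoint.

If $n<\Pi$, consider the harvest $H\equiv B$. The input energy is at most $\Pi B$, so (11) with exponent $1/2$ and Jensen's inequality give $1-\varepsilon\le e^{\Pi B}2^{-Q/2}$. Hence $n\ge\Pi$ once $Q$ is large.

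Place a root of level $k$ at the start of each of the first $J=\lfloor n/\Pi\rfloor$ periods of length $\Pi$. Every realization of this Cantor harvest has

$$
W_n=JBm^k\ge nBm^k/(2\Pi)\ge\mu n .
$$

Apply Proposition 1 conditionally on the message and seed, and average using Jensen's inequality. We obtain

$$
1-\varepsilon\le\big(e^{JD}2^{-Q}\big)^{\delta/(1+\delta)} .
$$

Thus $Q\ln2\le nD/\Pi+O(1)$.

We have $\Pi\ge Bm^k/(4\mu)$ and $m^{k+1}\ge(B/(2\mu))^{\ln m/\ln K}$. Since $1+\ln m/\ln K=1/(1-\theta_{m,\delta})$, it follows that

$$
\liminf_{Q\to\infty}\frac{\mathcal T_s^*(Q,\mu)}Q\ge\frac{\ln2}{2mD}\left(\frac B{2\mu}\right)^{1/(1-\theta_{m,\delta})}. \tag{17}
$$

This implies the lower bound in (9).

**ii) Upper bound.** Let $i_n$ be the number of blocks closed by slot $n$, and let $S_i$ be their lengths in frames.

Truncation retains at least a fraction $1/L$ of each frame's harvest. Therefore

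$$
\sum_{i\le i_n+1}(N_i+1)\ge W_n/(LB)-1 .
$$

Since $N_i\to\infty$ and $N_{i+1}/N_i\to1$, we have $N_{i+1}=o(\sum_{l\le i}N_l)$. Hence, once $W_n$ is large enough,

$$
\frac{W_n}{2LB}\le\sum_{i\le i_n}N_i\le\sum_{i\le i_n}S_i\le n,\qquad i_n\le(\ln n)^4. \tag{18}
$$

Fix $\mu$ and assume $W_n\ge\mu n$. All estimates below are uniform over such harvests.

Let $G^{(i)}$ be the number from Proposition 2 for block $i$ and its drawn level. Set $G^{(i)}=0$ if that level exceeds $\lceil\log_2S_i\rceil$. These variables are independent, and they are deterministic for the forecast TP. By (8), Hölder's inequality and (18),

$$
\mathbb E\sum_{i\le i_n}G^{(i)}\ge c\,\frac{(\sum_iN_i)^{1/(1-\theta)}}{(\sum_iS_i)^{\theta/(1-\theta)}}-Bi_n\ge cn\mu^{1/(1-\theta)}-B(\ln n)^4 .
$$

The variance of the sum is at most $B^2\sum_i(N_i+1)^2\le4B^2N_{i_n}n=o(n^2)$. The headers have total length $O((\ln n)^5)$.

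Combine the pieces with positive gross gain into one template. For large $n$, Chebyshev's inequality shows that its gain is at least $(c/2)n\mu^{1/(1-\theta)}$ with probability at least $1-\varepsilon/2$. Take $n=\lceil CQ\mu^{-1/(1-\theta)}\rceil$ with $C=2/c$. Lemma 2 then gives $\mathcal T(H)\le n$ for all large $Q$. ∎

**iii) Corollary 1.** Tile the integers with independent Cantor harvests, each having one root of level $k$. Shift the tiling uniformly over one period. The resulting process is stationary and ergodic, with mean $BK^{-k}$.

Given the shift, the first $n$ slots meet $J\le n/(mK)^k+2$ roots. Extend the input by zero to cover these roots. The argument in part i), now conditioned also on the shift, gives $Q\ln2\le nD/(mK)^k+O(1)$. This is the stated capacity bound.

If the receiver sees the arrivals, send $\pm\sqrt{\min\{B,p_{\max}\}}$ in each packet slot. A fixed channel of positive capacity is then used in a known fraction $\mu/B$ of the slots. ∎

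## Appendix F: Proof of Theorem 2

**i) Converse.** Choose $m,\delta$ with $\theta_{m,\delta}>\alpha$. Let $\mathbb P_0$ be the law when the input is zero. For the given decoder,

$$
p(n):=\mathbb P_0(n<\tau<\infty)\to0 .
$$

We will choose levels $k_1<k_2<\cdots$. Put $n_i=(mK)^{k_i}$. Place independent one-root Cantor harvests on the intervals $(n_i,2n_i]$, and no energy elsewhere. Every realization satisfies $W_{2n_i}\ge Bn_i^{\theta_{m,\delta}}$, so $g(H)>\alpha$.

Given the seed, the event $\{n_i<\tau\le n_{i+1}\}$ depends only on the first $n_{i+1}$ outputs. Split the input on these slots as $U+V$, where $U$ is its part up to slot $n_i$. Then

$$
\|U\|^2\le w_i:=B\sum_{l<i}m^{k_l},
$$

and $V$ satisfies the hypothesis of Proposition 1 for the $i$th root. Apply (11) with exponent $1/2$, then (5), and average using Jensen's inequality. This gives

$$
\mathbb P(n_i<\tau\le n_{i+1})\le e^{w_i}\big(e^Dp(n_i)\big)^{\delta/(2+2\delta)} .
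$$

The right side does not depend on later levels, even for a forecast encoder, and $w_i$ depends only on earlier ones. We can therefore choose the $k_i$ successively so that it is at most $\zeta2^{-i}$.

The input is zero up to slot $n_1$, so $\mathbb P(\tau\le n_1,\hat M=M)\le2^{-Q}$. The success probability, averaged over the random harvest, is thus at most $2^{-Q}+\zeta$. Some realization satisfies the same bound. For small $\zeta$ this is below $1-\varepsilon$, and hence $\mathcal T(H)=\infty$.

For Remark 5, instead place one unit of energy in slot $n_i+1$ for each $i$. Whatever the battery size, (11) gives $\mathbb P(n_i<\tau\le n_{i+1})\le e^ip(n_i)^{1/2}$. A sufficiently sparse sequence $(n_i)$ gives the same conclusion.

**ii) Achievability.** Choose $\theta_s<\theta<\alpha_1<\alpha_2<g(H)$, and let $n\to\infty$ along a sequence on which $W_n\ge n^{\alpha_2}$.

By (18), $N_{i_n}\ge n^{\alpha_2-o(1)}$, so $i_n\ge(\alpha_2-o(1))^4(\ln n)^4$. Every block with $i\ge(\alpha_1\ln n)^4$ has $N_i\ge n^{\alpha_1}$. At least $c(\ln n)^4$ such blocks have therefore closed by slot $n$.

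By Proposition 2, each of them has a level $j\le\log_2n+1$ whose gross gain is at least

$$
cn^{(\alpha_1-\theta)/(1-\theta)}-B .
$$

The causal TP draws this level with probability at least $c/(\ln n)^2$, independently across blocks. With probability at least $1-\exp(-c(\ln n)^2)$, it does so in at least one block. For the forecast TP, no draw is needed.

The header costs $O(\ln n)$, so the resulting gain tends to infinity. Lemma 2 gives $\mathcal T(H)\le n$ for a large enough $n$ in the sequence. ∎

## Appendix G: Proof of Proposition 3

Positivity follows from (6), and $\theta_-\le\theta_{\mathrm F}$ follows from Theorem 2. The inequality $\theta_{\mathrm F}\le\theta_{\mathrm C}$ follows from $\log_2(1+x)\ge x$ on $[0,1]$.

Fix $m$ and $\delta$. For all sufficiently small $B$, (4) gives $K\le2e^3(em)^{1/\delta}$. Hence

$$
\liminf_{B\to0}\theta_-\ge\frac{\ln m}{\ln m+(1+\ln m)/\delta+3+\ln2}.
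$$

Letting $m\to\infty$ and then $\delta\to1$ gives the limit $1/2$.

For large $B$, take $m=2$ and $\delta=B^{-1/2}$. Then $\ln(2K)=B+O(\sqrt B)$, so

$$
\theta_-\ge\frac{\ln2}{B+O(\sqrt B)}.
$$

By (2), $b=(B/\ln2)(1+O((\ln B)/B))$. Therefore $B\theta_{\mathrm F}\to\ln2$ and $B\theta_{\mathrm C}\to1$. Since $\theta_-\le\theta_{\mathrm F}$, we also have $B\theta_-\to\ln2$. The statements about $\alpha_s^*$ follow from Theorem 2. ∎
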